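# LEGATO: Fast-Slow Training When the Slow Path Is Very Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-Slow training applies a compressed gradient immediately and repairs it when the full-precision gradient arrives. The convergence theorem of DUO covers a repair that takes one iteration. On a slow network it takes many more.

We present **LEGATO**, a filtered version of DUO that exchanges one full-precision vector every $\tau$ iterations. When the relative error of the fast gradient is below one, its admissible learning rate does not depend on $\tau$. For $\tau=1$ it removes a $T^{-2/3}$ term from DUO's bound and attains the optimal rate.

We determine, up to absolute constants, the minimax rate of smooth non-convex Fast-Slow training in all parameters and over all randomized methods. We also show that the cost of the delay is controlled by the negative curvature of the objective. On weakly convex objectives, LEGATO can be faster by a factor of order $\sqrt\tau$ than every method that uses only one of the two paths.

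## 1 Introduction

Sharded data-parallel training communicates twice per iteration: gradients are reduced, and updated weights are gathered. SDP4Bit [12] compresses both messages. DUO, due to Jia et al. [13], adds a full-precision gradient reduction that runs in the background and replaces the compressed update one iteration later.

Let $f$ be $L$-smooth with initial gap at most $F$, and let the gradient variance be at most $\rho\|\nabla f\|^2+\sigma^2$. Suppose the gradient and weight compressors are $\delta_g$- and $\delta_w$-approximate. With a tuned learning rate, the analysis of DUO [13, Theorem 4.6] bounds the average squared gradient norm by a multiple of

$$\frac{(1+\rho)LF}{\delta_wT}+\Big(\frac{LF\sigma}{\delta_wT}\Big)^{2/3}+\sqrt{\frac{LF\sigma^2}{T}}.\tag{1}$$

The accuracy $\delta_g$ of the fast gradient affects only the constant in (1), so the bound says little about why that gradient is worth sending. The bound also needs the slow reduction to finish within one iteration, whereas in [13, Table 5] it takes up to about ten times the computation of an iteration. *How slow can the slow path be, and what does the fast path buy?*

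This paper makes four contributions.

- **The optimal rate in DUO's setting.** We replace (1) by $(\rho+1/\delta_w)LF/T+\sqrt{LF\sigma^2/T}$ at the same communication cost. We also show that DUO's own update can incur the middle term of (1).
- **A learning rate free of the delay.** LEGATO allows any delay $\tau$ and divides the full-precision traffic by $\tau$.
- **The minimax rate.** We prove matching upper and lower bounds without logarithmic factors. For an accurate fast path, the delay is free exactly up to order $1/(1-\delta_g)+1/\delta_w$.
- **A provable gain from using both paths.** For $\ell$-weakly convex objectives, the delay costs at most order $\sqrt{\ell F\tau(1-\delta_g)\sigma^2/T}$, compared with $LF\tau/T$ in the bound for delayed SGD. We match this term with a lower bound on an explicit range of $T$.

## 2 Background and Motivation

### 2.1 The Fast-Slow Model

All workers hold the same replica $\tilde w_t$ of the weights. We treat the owners of the parameter shards as a single party. Iteration $t=0,\dots,T-1$ has three steps.

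1. The workers compute an averaged stochastic gradient $g_t$ at $\tilde w_t$.
2. The owners receive an approximation $\tilde g_t$ (the *fast path*) and, if $t\ge\tau$, the vector $g_{t-\tau}$ (the *slow path*). Here $\tau\ge1$ is an integer.
3. The owners broadcast one vector through a compressor $\mathcal C_w$.

A *method* is any randomized rule for this protocol. The owners may use everything they have seen to form their messages and a final output $w^{\rm out}$. The replica may be any function of the past outputs of $\mathcal C_w$ and a shared random seed.

### 2.2 Compression and Delay

**A single path.** Stich and Karimireddy [16] analyze error feedback and delayed SGD, with optimization terms $(\rho+1/\delta)LF/T$ and $(\rho+\tau)LF/T$ respectively. We use their virtual iterates and their separation of drift from noise. Weight-difference compression is the EF21-P mechanism [9]. Ajalloeian and Stich [1] obtain the error floor of SGD under an affine bound on the bias, and our fast-path assumption follows theirs. Shyam and Bullins [15] give lower bounds for one oracle with bounded bias.

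**Late corrections.** CSER [17] resets compression errors periodically. Its bound assumes bounded second moments and contains a term quadratic in the period. Delayed gradient averaging [18] replaces local gradients by late averages. Iosub and Levy [11] use periodic exact anchors for convex objectives and unbiased compressors. In online convex learning, Flaspohler et al. [7] bound the regret due to delay by the error of a hint, which is the closest precedent for our delay term.

**Weak convexity.** We measure stationarity through the Moreau envelope, following Davis and Drusvyatskiy [4]. Gao and Deng [8] study delays in this class without a fast path. Li and Pan [14] prove the $\epsilon^{-4}$ lower bound for Lipschitz weakly convex functions. One branch of our lower bound has the same form, with $T/\tau$ queries and the fast error in place of the Lipschitz constant.

### 2.3 Motivation

Methods such as EF21-SGDM [6] and NEOLITHIC [10] remove compression bias by changing what each worker feeds to its compressor. They lie outside the model above, and our lower bounds do not apply to them. DUO leaves the fast reduction as it is and relies on the slow path for the repair. Our aim is to find the best that this design can achieve.

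## 3 The LEGATO Framework

LEGATO adds two linear filters to the Fast-Slow update. One acts on the corrections (Section 3.1) and one on the weights (Section 3.2).

### 3.1 Gradual Correction

Write $r_t=g_t-\tilde g_t$ for the fast error. Block $k$ consists of iterations $k\tau,\dots,(k+1)\tau-1$. Let $\bar r_k$ be the mean of $r_t$ over block $k$, with $\bar r_k=0$ for $k<0$.

The workers send only the sum of each block's gradients on the slow path. With $\nu=\min\{\tau,2\}$, the owners can therefore compute $\bar r_{k-\nu}$ in time for the first update of block $k$.

**Algorithm 1 (LEGATO).** Choose $\eta>0$ and $\alpha,\beta\in(0,1]$. Set $y_0=z_0=\tilde w_0=w_0$ and $c_{-1}=0$. Once per block $k$, compute

$$c_k=(1-\alpha)c_{k-1}+\alpha\bar r_{k-\nu}.$$

In each iteration $t$ of block $k$, compute

$$\begin{aligned}
y_{t+1}&=y_t-\eta(\tilde g_t+c_k),\\
z_{t+1}&=(1-\beta)z_t+\beta y_{t+1},\\
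\tilde w_{t+1}&=\tilde w_t+\mathcal C_w(z_{t+1}-\tilde w_t).
\end{aligned}$$

For $\tau=\alpha=\beta=1$ this is exactly Algorithm 2 of [13]. A late correction is itself a perturbation, and with $\alpha=1$ it can double the fast error. A small $\alpha$ makes this amplification negligible.

### 3.2 Smoothed Weight Differences

We take $\beta=\delta_w$, so the replica tracks a moving average of $y_t$. A fast error and its correction then partly cancel before they reach $\mathcal C_w$. The idea of averaging before compression comes from [6], where it is applied to gradients.

The owners need a constant number of extra shard-sized buffers. Each worker keeps a running block sum and the sum being transmitted.

## 4 Theoretical Analysis

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. For a random sequence $v$, we write

$$\|v\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2.$$

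Proofs are deferred to Appendix A.

### 4.1 Filtered Error Correction

Table 1: Auxiliary sequences, for $t$ in block $k$.

| Sequence | Meaning |
|---|---|
| $a_t=r_t-c_k$ | net error of step $t$ |
| $m_t=\sum_{s<t}a_s$ | error not yet repaired |
| $x_t=y_t-\eta m_t=w_0-\eta\sum_{s<t}g_s$ | full-precision weights, denoted $w_{t+1}$ in [13] |

**Theorem 4.1 (Filtered error correction).** *For every sequence $(r_t)$ and every $T$,*

$$\sum_{t<T}\|a_t\|^2\le\min\{4,e^{4\alpha}\}\sum_{t<T}\|r_t\|^2,\qquad
\sum_{t\le T}\|m_t\|^2\le\Big(\frac{4\tau}{\alpha}\Big)^2\sum_{t<T}\|r_t\|^2.$$

The first inequality does not involve $\tau$, which gives stability at any delay. The second shows that the errors do not accumulate with $T$.

### 4.2 Convergence Analysis

Let $\nabla_t=\nabla f(\tilde w_t)$, and let $\mathbb E_t$ condition on everything before iteration $t$.

**Assumption 4.2 (Objective).** $f$ is $L$-smooth, and $f(w_0)-f^*\le F$ for $f^*=\inf f$. The function $f+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. The value $\ell=L$ imposes no further restriction.

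**Assumption 4.3 (Noise).** $\mathbb E_tg_t=\nabla_t$ and $\mathbb E_t\|g_t-\nabla_t\|^2\le\rho\|\nabla_t\|^2+\sigma^2$.

**Assumption 4.4 (Compression).** Conditionally on its input $v$ and the past, $\mathbb E\|\mathcal C_w(v)-v\|^2\le(1-\delta_w)\|v\|^2$, where $\delta_w\in(0,1]$. For some $\gamma\le1$ and $b\ge0$,

$$\mathbb E_t\|g_t-\tilde g_t\|^2\le(1-\gamma)\|\nabla_t\|^2+b^2.$$

DUO assumes $\|g_t-\tilde g_t\|^2\le(1-\delta_g)\|g_t\|^2$. This implies our condition with

$$1-\gamma=(1-\delta_g)(1+\rho),\qquad b^2=(1-\delta_g)\sigma^2.\tag{2}$$

Our condition also covers workers with different data that compress separately. If the second moments of their gradients average to at most $C_1\|\nabla_t\|^2+C_2$, Jensen's inequality gives $1-\gamma=(1-\delta_g)C_1$ and $b^2=(1-\delta_g)C_2$.

The Moreau envelope is $\phi(w)=\min_v\{f(v)+\ell\|v-w\|^2\}$. The minimizer $\hat w$ satisfies $\nabla\phi(w)=2\ell(w-\hat w)=\nabla f(\hat w)$ [4]. For $\ell=L$, the norms of $\nabla\phi(w)$ and $\nabla f(w)$ agree within a factor of two.

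**Theorem 4.5 (Convergence error bounds).** *Under Assumptions 4.2–4.4, run Algorithm 1 with $\beta=\delta_w$.*

*(a) Unit delay. Let $\tau=\alpha=1$, and let (2) hold with any $\delta_g\in[0,1]$. If $\eta\le[20L(1/\delta_w+\rho)]^{-1}$, then*

$$\|\nabla f(x)\|_T^2\le\frac{2F}{\eta T}+11L\eta\sigma^2.$$

*(b) Any delay. Let $\gamma>0$ and $\alpha=\gamma/8$. If $\eta\le[20L(1/\delta_w+\rho/\gamma)]^{-1}$, then*

$$\|\nabla f(\tilde w)\|_T^2\lesssim\frac1\gamma\Big[\frac F{\eta T}+L\eta\sigma^2+b^2\min\Big\{1,\Big(\frac{L\eta\tau}\gamma\Big)^2\Big\}\Big].$$

*(c) Curvature. In the setting of (b), put $B^2=b^2+\frac{1-\gamma}{1+\rho}\sigma^2$, which equals $2b^2$ under (2). With a constant depending only on $\gamma$,*

$$\|\nabla\phi(y)\|_T^2\lesssim\frac F{\eta T}+\ell\eta\sigma^2+B^2\min\{1,\ell\eta\tau\}.$$

*(d) No fast path. Replace every $\tilde g_t$ by $0$ and let $\alpha=1$. If $\eta\le[100L(\tau+1/\delta_w+\rho)]^{-1}$, then*

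$$\|\nabla f(\tilde w)\|_T^2\le\frac{4F}{\eta T}+24L\eta\sigma^2.$$

Part (d) is a routine extension of [16], included because the next theorem needs it. Part (a) concerns the same quantity as (1), and tuning $\eta$ gives

$$\|\nabla f(x)\|_T^2\le\frac{40LF}T\Big(\frac1{\delta_w}+\rho\Big)+10\sqrt{\frac{LF\sigma^2}T}.\tag{3}$$

Tuning $\eta$ in (c) gives, for fixed $\gamma$,

$$\|\nabla\phi(y)\|_T^2\lesssim\frac{LF}T\Big(\frac1{\delta_w}+\rho\Big)+\sqrt{\frac{\ell F\sigma^2}T}+\min\Big\{B^2,\sqrt{\frac{\ell F\tau B^2}T}\Big\}.\tag{4}$$

Thus a bias of size $B$ that is repaired after $\tau$ steps costs no more than unbiased noise of variance $\tau B^2$. The delay never multiplies $L$ in (4).

### 4.3 Optimality

Let $\mathcal E$ be the infimum over methods of the supremum of $\mathbb E\|\nabla f(w^{\rm out})\|^2$. The supremum ranges over instances of any dimension satisfying Assumptions 4.2–4.4 with $\ell=L$. Define

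$$V(\gamma)=\frac1\gamma\Big[\frac{LF}T\Big(\frac1{\delta_w}+\frac\rho\gamma\Big)+\sqrt{\frac{LF\sigma^2}T}\Big].$$

**Theorem 4.6 (Minimax rate).** *For all values of the parameters,*

$$\mathcal E\asymp\min\Big\{LF,\quad V(1)+\frac{LF\tau}T,\quad V(\gamma)+\frac{b^2}\gamma\Big\},$$

*where the last entry is omitted if $\gamma\le0$.*

In particular, (3) is optimal whenever it improves on returning $w_0$.

**Corollary 4.7 (When the delay is free).** *Assume (2), $\delta_g<1$ and $\gamma\ge1/2$. Let $\tau_0=\frac1{1-\delta_g}+\frac1{\delta_w}$. If $\tau\le\tau_0$, then $\mathcal E\lesssim V(1)$ for all $T$ and $\sigma$. If $\tau>\tau_0$, then for every $T\ge\tau$ there is a $\sigma$ with $\mathcal E\gtrsim\sqrt{\tau/\tau_0}\,V(1)$.*

The last two entries of Theorem 4.6 are the rates of the slow path alone and the fast path alone. A gain in order from combining the paths therefore requires additional structure, such as $\ell\ll L$.

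**Theorem 4.8 (Lower bound under weak convexity).** *For every $\ell\le L$ and every method, some instance satisfying Assumptions 4.2–4.4 has*

$$\mathbb E\|\nabla\phi(w^{\rm out})\|^2\gtrsim\min\Big\{\ell F,\ \sqrt{\frac{\ell F\sigma^2}T}+\min\Big\{b^2,\sqrt{\frac{\ell F\tau b^2}T},\frac{\sqrt{L\ell}\,F\tau}T\Big\}\Big\}.$$

*A method that ignores the fast path has worst-case error $\gtrsim\min\{\ell F,\sqrt{L\ell}\,F\tau/T\}$. A method that ignores the slow path has worst-case error $\gtrsim\min\{\ell F,b^2\}$.*

Under (2), and below the trivial level $\ell F$, the last two terms of (4) are therefore optimal for $T\le LF\tau/b^2$.

Finally, the improvement from (1) to (3) requires a change in the algorithm.

**Proposition 4.9 (DUO's middle term).** *Let $\tau=\alpha=\beta=1$, $\rho=0$, $\delta_w\le1/2$ and $T\ge8/\delta_w$. Let $b>0$ be given by (2), and suppose $\Gamma=(LFb/(\delta_wT))^{2/3}\le LF$. For every $\eta\le1/L$ there is an instance with $\|\nabla f(x)\|_T^2\gtrsim\Gamma$. Its compressors depend on the history and satisfy both compression inequalities of [13] surely.*

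## 5 Comparison of Guarantees

**Unit delay.** For $\rho=0$, bound (1) reaches the SGD rate once $T\gtrsim LF/(\sigma^2\delta_w^4)$. Bound (3) reaches it once $T\gtrsim LF/(\sigma^2\delta_w^2)$. In addition, the product of $\rho$ and $1/\delta_w$ becomes a sum.

**Long delay.** Take (2) with $\rho=0$ and $\delta_g=\delta_w=1/2$. Let $L=\tau\ell$ and $0<\sigma^2\le\ell F$. Consider the target $\mathbb E\|\nabla\phi\|^2\le\epsilon^2$, where $\epsilon^2=c\sigma^2$ for a small absolute constant $c$. Table 2 follows from (4) and Theorem 4.8.

Table 2: Worst-case number of iterations to reach the target.

| Method | Iterations |
|---|---|
| Any method using only the fast path | never reaches it |
| Any method using only the slow path, including accelerated ones | $\Omega(\sqrt\tau\,LF/\epsilon^2)$ |
| **LEGATO** | $O(LF/\epsilon^2)$ |

## 6 Conclusion

Two linear filters make Fast-Slow training optimal at unit delay and stable at any delay. For general smooth objectives we obtain the exact order of the minimax error. For weakly convex objectives, the two paths together can beat either path alone by a polynomial factor.

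For $\ell\ll L$, we have not matched the first term of (4), or its delay term beyond $T=LF\tau/b^2$. Our results concern SGD updates, and we report no experiments.

## A Proofs

Throughout, write $\delta=\delta_w$ and

$$A=\frac F{\eta T},\qquad \xi_t=g_t-\nabla_t,\qquad e_t=y_t-\tilde w_t,\qquad M^2=\frac1T\sum_{t=1}^T\mathbb E\|m_t\|^2.$$

With $d_t=\nabla_t+\xi_t-a_t$, the update is $y_{t+1}=y_t-\eta d_t$. All second moments are finite, by induction on $t$.

### A.1 Proof of Theorem 4.1

Set $r_t=0$ for $t\ge T$. This changes no $a_t$ with $t<T$. Let $\bar a_k=\bar r_k-c_k$. The generating function of $(\bar a_k)$ is that of $(\bar r_k)$ multiplied by

$$S(X)=1-\frac{\alpha X^\nu}{1-(1-\alpha)X}=\frac{(1-X)(1+(\nu-1)\alpha X)}{1-(1-\alpha)X}.$$

For $|X|=1$,

$$|1-(1-\alpha)X|^2=\alpha^2+(1-\alpha)|1-X|^2\ge\max\{\alpha^2,(1-\alpha/2)^2|1-X|^2\}.$$

Hence $|S|\le2$, $|S|\le\frac{1+\alpha}{1-\alpha/2}\le e^{2\alpha}$, and $|S/(1-X)|\le2/\alpha$.

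Over block $k$ we have $\sum\|a_t\|^2=\sum\|r_t-\bar r_k\|^2+\tau\|\bar a_k\|^2$. The same identity holds with $r_t,\bar r_k$ in place of $a_t,\bar a_k$. Parseval's identity now gives the first claim.

Since $m_{k\tau}=\tau\sum_{j<k}\bar a_j$, Parseval's identity also gives

$$\sum_k\tau\|m_{k\tau}\|^2\le(2\tau/\alpha)^2\sum_t\|r_t\|^2.$$

For $t$ in block $k$, Cauchy–Schwarz gives $\|m_t-m_{k\tau}\|^2\le\tau\sum_{s\text{ in block }k}\|a_s\|^2$. These terms sum to at most $4\tau^2\sum_t\|r_t\|^2$. The triangle inequality proves the second claim. ∎

### A.2 Proof of Theorem 4.5

**Lemma A.1.** *If $\beta=\delta$, then*

$$\|e\|_T\le3\eta\Big[\frac{\|\xi\|_T}{\sqrt\delta}+\min\Big\{\frac{\|\nabla-a\|_T}\delta,\ \frac{\|\nabla\|_T}\delta+2M\Big\}\Big].$$

*Proof.* Let $s_t=y_{t+1}-z_t$ and $q_t=z_t-\tilde w_t$. Then $y_{t+1}-z_{t+1}=(1-\delta)s_t$. It follows that $s=-\eta\mathcal Kd$, where $(\mathcal Kv)_t=\sum_{j\le t}(1-\delta)^{t-j}v_j$.

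The compressor has input $q_t+\delta s_t$ and residual $q_{t+1}$, and $q_0=0$. Therefore $\|q\|_T\le(1-\delta/2)\|q\|_T+\delta\|s\|_T$. This gives $\|q\|_T\le2\|s\|_T$, and so $\|e\|_T\le3\eta\|\mathcal Kd\|_T$.

For any sequence, $\|\mathcal Kv\|_T\le\|v\|_T/\delta$. Orthogonality of martingale differences gives $\|\mathcal K\xi\|_T\le\|\xi\|_T/\sqrt\delta$. Finally, $(\mathcal Ka)_t=m_{t+1}-\delta(\mathcal Km)_t$, so $\|\mathcal Ka\|_T\le2M$. ∎

**A common inequality.** In all four parts, $L\eta(1/\delta+\rho)\le1/20$. Apply smoothness along $x_{t+1}=x_t-\eta g_t$, and use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$. Summing over $t$,

$$\|\nabla f(x)\|_T^2+\|\nabla\|_T^2\le2A+L\eta(\|\nabla\|_T^2+\|\xi\|_T^2)+L^2\|e-\eta m\|_T^2.$$

By Lemma A.1, the last term is at most $L^2\eta^2(27\|\xi\|_T^2/\delta+27\|\nabla\|_T^2/\delta^2+147M^2)$. The terms in $\nabla$ and $\xi$ on the right thus total at most $2.35L\eta(\|\nabla\|_T^2/\delta+\|\xi\|_T^2)$. Assumption 4.3 then gives

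$$\|\nabla f(x)\|_T^2+\tfrac78\|\nabla\|_T^2\le2A+3L\eta\sigma^2+147L^2\eta^2M^2.\tag{5}$$

**Part (a).** Here $m_t=r_{t-1}$, so $M^2\le(1+\rho)\|\nabla\|_T^2+\sigma^2$. The last term of (5) is at most $\frac38\|\nabla\|_T^2+8L\eta\sigma^2$, and the claim follows.

**Part (d).** Here $m_t$ is a linear combination of at most $3\tau$ preceding gradients, with deterministic coefficients in $[0,1]$. Separating drift from noise,

$$M^2\le18\tau^2\|\nabla\|_T^2+6\tau\|\xi\|_T^2\le18(\tau+\rho)^2\|\nabla\|_T^2+6\tau\sigma^2.$$

The last term of (5) is at most $\frac38\|\nabla\|_T^2+9L\eta\sigma^2$, and the claim follows.

**Part (b).** Put $\Theta=32\tau/\gamma$. Theorem 4.1 gives $M^2\le\Theta^2(\|\nabla\|_T^2+b^2)$. If $L\eta\Theta\le1/20$, the claim follows from (5). Otherwise the minimum in (b) is bounded below by an absolute constant, so it suffices to prove

$$\tfrac\gamma8\|\nabla\|_T^2\le A+3L\eta\sigma^2+b^2.\tag{6}$$

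Let $p_t=\nabla_t-a_t$. Then

$$\langle\nabla f(y_t),p_t\rangle\ge\tfrac12\big(\|\nabla_t\|^2+\|p_t\|^2-\|a_t\|^2\big)-L\|e_t\|\|p_t\|.$$

Smoothness along $y_{t+1}=y_t-\eta(p_t+\xi_t)$ therefore yields

$$\tfrac12\big(\|\nabla\|_T^2-\|a\|_T^2+\|p\|_T^2\big)\le A+L\|e\|_T\|p\|_T+L\eta(\|p\|_T^2+\|\xi\|_T^2).$$

By Lemma A.1 and Young's inequality, $L\|e\|_T\|p\|_T\le L\eta(4.5\|p\|_T^2/\delta+1.5\|\xi\|_T^2)$. Since $5.5L\eta/\delta\le1/2$, the terms in $p$ can be dropped from both sides.

Theorem 4.1 and the inequality $1-\gamma\le(1-\gamma/2)e^{-\gamma/2}$ give $\|a\|_T^2\le(1-\gamma/2)\|\nabla\|_T^2+2b^2$. Hence

$$\tfrac\gamma4\|\nabla\|_T^2\le A+b^2+2.5L\eta(\rho\|\nabla\|_T^2+\sigma^2).$$

As $2.5L\eta\rho\le\gamma/8$, this proves (6).

**Part (c).** Constants may now depend on $\gamma$. Put

$$\omega=\min\{1,\ell\eta\tau\},\qquad Q=A+\ell\eta\sigma^2+\omega B^2,\qquad G=\nabla\phi.$$

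*Step 1: preliminary bounds.* By (b) and $L\eta(1+\rho)\le1$, we have $\|r\|_T^2\lesssim A+B^2$. Together with Theorem 4.1, this gives

$$\omega\|r\|_T^2\lesssim Q,\qquad\|a\|_T\le2\|r\|_T,\qquad M\lesssim\tau\|r\|_T.\tag{7}$$

Let $Q_L$ be $Q$ with $\ell$ replaced by $L$. Part (b) gives $\|\nabla\|_T^2+L\eta\|\xi\|_T^2\lesssim Q_L$. Both alternatives in Lemma A.1 then give

$$L^2\|e\|_T^2+L\eta\|d\|_T^2\lesssim Q_L+\min\{1,L\eta\tau\}\|r\|_T^2\lesssim Q_L.$$

Since $(\ell/L)Q_L\le Q$,

$$\ell L\|e\|_T^2+\ell\eta\|d\|_T^2\lesssim Q.\tag{8}$$

*Step 2: descent of the envelope.* This step follows [4, 5]. Weak convexity and $\nabla f(\hat w)=2\ell(w-\hat w)$ give $2\langle w-w',\hat w-\hat w'\rangle\ge\|\hat w-\hat w'\|^2$. Hence $G$ is $2\ell$-Lipschitz. Also $f^*\le\phi\le f$, so $\|G\|^2\le4\ell(\phi-f^*)$. Strong convexity of the proximal objective gives $f(w)-f(\hat w)\ge\frac32\ell\|w-\hat w\|^2$.

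Expand $f(y_t)$ from above and $f(v)$ from below at $\tilde w_t$. For every $v$, this yields

$$\langle\nabla_t,y_t-v\rangle\ge f(y_t)-f(v)-\ell\|y_t-v\|^2-\tfrac32L\|e_t\|^2.\tag{9}$$

The choice $v=\hat y_t$ gives $\langle\nabla_t,G(y_t)\rangle\ge\frac14\|G(y_t)\|^2-3\ell L\|e_t\|^2$. By smoothness of $\phi$ and (8),

$$\tfrac14\|G(y)\|_T^2+\frac{\mathbb E\phi(y_T)-f^*}{\eta T}\le O(Q)+Z,\qquad Z=\frac1T\sum_{t<T}\mathbb E\langle G(y_t),a_t\rangle.\tag{10}$$

If $\ell\eta\tau\ge1/12$, then $Z\le\frac18\|G(y)\|_T^2+2\|a\|_T^2$ and (7) finish the proof. Assume from now on that $\ell\eta\tau<1/12$.

*Step 3: the iterate stays near its running average.* Define, for the analysis only,

$$\bar y_0=y_0,\qquad u_t=y_t-\bar y_t,\qquad\bar y_{t+1}=\bar y_t+u_t/\tau.$$

Jensen's inequality for $f+\frac\ell2\|\cdot\|^2$ gives $f(\bar y_t)-f(y_t)\le\tau[f(\bar y_t)-f(\bar y_{t+1})]+\frac\ell2\|u_t\|^2$. Combining this with (9) at $v=\bar y_t$,

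$$-\langle\nabla_t,u_t\rangle\le\tau[f(\bar y_t)-f(\bar y_{t+1})]+\tfrac32\ell\|u_t\|^2+\tfrac32L\|e_t\|^2.$$

Now square $u_{t+1}=(1-1/\tau)u_t-\eta d_t$, take expectations and sum. The function values telescope, so

$$\frac{\mathbb E\|u_T\|^2}T+\frac{\|u\|_T^2}\tau\le2\eta^2\tau A+3\ell\eta\|u\|_T^2+3L\eta\|e\|_T^2+2\eta\|u\|_T\|a\|_T+\eta^2\|d\|_T^2.$$

Use $3\ell\eta\le1/(4\tau)$ and $2\eta\|u\|_T\|a\|_T\le\|u\|_T^2/(4\tau)+4\eta^2\tau\|a\|_T^2$. After multiplication by $\ell/\eta$, (7) and (8) give

$$\frac\ell\eta\Big(\frac{\mathbb E\|u_T\|^2}T+\frac{\|u\|_T^2}\tau\Big)\lesssim Q.\tag{11}$$

*Step 4: errors cancel against their corrections.* Since $a_t=m_{t+1}-m_t$ and $m_0=0$, summation by parts gives

$$\sum_{t<T}\langle G(y_t),a_t\rangle=\sum_{t<T}\langle G(y_t)-G(\bar y_t),a_t\rangle-\sum_{t<T}\langle G(\bar y_{t+1})-G(\bar y_t),m_{t+1}\rangle+\langle G(\bar y_T),m_T\rangle.$$

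By (7) and (11), the two sums on the right contribute to $Z$ at most

$$2\ell\|u\|_T\Big(\|a\|_T+\frac M\tau\Big)\lesssim\frac\ell{\eta\tau}\|u\|_T^2+\ell\eta\tau\|r\|_T^2\lesssim Q.$$

For the boundary term, $\|G(\bar y_T)\|\le\|G(y_T)\|+2\ell\|u_T\|$ and Young's inequality give

$$\langle G(\bar y_T),m_T\rangle\le\frac{\phi(y_T)-f^*}\eta+\frac\ell\eta\|u_T\|^2+2\ell\eta\|m_T\|^2.$$

Take expectations and divide by $T$. The first term cancels in (10), and the second is $O(Q)$ by (11). For the third, $\|m_{t+1}\|^2-\|m_t\|^2\le2\langle m_{t+1},a_t\rangle$ implies $\mathbb E\|m_T\|^2/T\le2M\|a\|_T\lesssim\tau\|r\|_T^2$. It is therefore $O(Q)$ by (7). This proves $\|G(y)\|_T^2\lesssim Q$. ∎

The tuned bounds follow from $\min_{0<\eta\le\eta_0}\{F/(\eta T)+C\eta\}\le F/(\eta_0T)+2\sqrt{CF/T}$.

### A.3 Hard Instances

We use a variant of the chain of Carmon et al. [3] in which the links exert bounded forces. The Bernoulli gradient oracle comes from [2], and slowing a chain by random compression comes from [10].

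**Lemma A.2.** *Fix integers $N,K\ge1$ and reals $\varepsilon,\varepsilon'>0$, and let $n=K+N$. There is a function $h$ determined by $n$ independent random keys, together with functions $h_j$ determined by the first $j$ keys and a notion of a point touching a key. Let the level of a point be the largest index of a key it touches, or $0$ if there is none. The following hold.*

1. *$h\ge0$, $h(0)\le7n$, and $h$ is $7N^2$-smooth and $2$-weakly convex.*
2. *If $x$ has level at most $K$ and $\|x'-x\|\le\sqrt N$, then $\|\nabla h(x')\|^2\ge N/6$.*
3. *If $x$ has level $j\le K$, then $\nabla h(x)=\nabla h_{j+1}(x)$. The vector $v(x)=\nabla h_{j+1}(x)-\nabla h_j(x)$ satisfies $\|v(x)\|\le2N$ and $\|v(x)\|^2\le\|\nabla h(x)\|^2+\varepsilon$.*
4. *Whether a point touches a key depends only on the point and that key. A fixed point touches some key with probability at most $\varepsilon'$.*

*Proof. The chain.* Let $\psi$ equal $1$ on $(-\infty,-2]\cup[2,4]$ and $0$ on $[-1,1]\cup[5,\infty)$, with linear interpolation elsewhere. Put

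$$U(t)=\int_t^\infty\psi,\qquad W(t)=\int_{-\infty}^t\min\{1,(t'-1)_+\}\,dt'.$$

For $s\in\mathbb R^n$, with $s_0=4$, define

$$H(s)=\sum_{j=1}^n\big[U(s_j)+W(N(s_{j-1}-s_j))\big].$$

Then $H\ge0$ and $H(0)\le3n+4N\le7n$. The function $H$ is Lipschitz, $(1+4N^2)$-smooth and $1$-weakly convex. Convexity of the $W$ terms and $t\psi(t)\le5$ give $\langle\nabla H(s),s\rangle\ge-4N-5n\ge-9n$.

With $P_j=NW'(N(s_{j-1}-s_j))\in[0,N]$ and $P_{n+1}=0$, we have

$$\partial_jH=-\psi(s_j)-P_j+P_{j+1}.$$

We claim that

$$\min_js_j<2\quad\Longrightarrow\quad\|\nabla H(s)\|^2\ge N/5.\tag{12}$$

Let $j_0$ be the first index with $s_{j_0}<2$. Let $i\le j_0$ be the largest index with $s_{i-1}\ge4$, and let $k\ge j_0$ be the smallest with $P_{k+1}=0$. Then $\psi(s_j)=1$ for $i\le j<j_0$. For $j_0<j\le k$ we have $s_j<s_{j-1}-1/N$, so $\psi(s_j)=1$ once $j\ge j_0+4N$. Thus at most $4N$ indices in $[i,k]$ have $\psi(s_j)<1$.

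If $P_{i'}=N$ for some $i'\in[i,j_0]$, take $I=[i',k]$. Otherwise every drop $s_{j-1}-s_j$ with $j\in[i,j_0]$ is below $2/N$, while their sum exceeds $2$. Then $j_0-i\ge N$, and we take $I=[i,k]$. In both cases,

$$\Sigma:=-\sum_{j\in I}\partial_jH=P_{\min I}+\sum_{j\in I}\psi(s_j)\ge\max\{N,|I|-4N\}.$$

Hence $|I|\le5\Sigma$ and $\|\nabla H\|^2\ge\Sigma^2/|I|\ge N/5$, which proves (12).

*Hiding the chain.* Draw keys $k_1,\dots,k_n$ independently and uniformly from $\{1,\dots,D\}$. For $x\in\mathbb R^{n\times D}$, let $s_j(x)=x_{j,k_j}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$h(x)=\chi(\|x\|/R)\,H(s(x))+\tfrac12(\|x\|-R/2)_+^2.$$

Obtain $h_j$ by replacing $s_{j+1},\dots,s_n$ with $0$. Say that $x$ *touches* key $j$ if $\|x\|<2R$ and $|s_j(x)|>1/R$. The asymptotics below are for $R\to\infty$, uniformly in $x$, $D$ and the keys.

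On $\|x\|\le2R$ we have $H=O(R)$ and $\nabla H=O(1)$. The first term of $h$ therefore has gradient $O(1)$ and, almost everywhere, Hessian $\chi\nabla^2(H\circ s)+O(1/R)$. The second term is convex and $1$-smooth. This proves item 1 for large $R$.

For $\|x\|\ge R$ we have $\|\nabla h\|\ge R/2-O(1)$. For $\|x\|\le R$, put $t=(\|x\|-R/2)_+$. Then

$$\|\nabla h\|^2\ge\|\nabla H\|^2+t^2-36nt/R\ge\|\nabla H\|^2-o(1).\tag{13}$$

In item 2 we may thus assume $\|x'\|\le R$. Then $\|x\|<2R$, so the last $N$ entries of $s(x)$ have size at most $1/R$. One of them changes by at most $1$ between $x$ and $x'$. Now (12) and (13) prove item 2.

For item 3, if $\|x\|\ge2R$, all the gradients coincide and $v=0$. Otherwise the flat parts of $U$ and $W$ show that, near $x$,

$$h=h_{j+1}=h_j+\chi\cdot\big[W(N(s_j-s_{j+1}))-W(Ns_j)\big].$$

Hence $\|v\|\le P_{j+1}+O(1/R)$. Also $\partial_{j+1}H=-P_{j+1}$ at $s(x)$, so $P_{j+1}\le\min\{N,\|\nabla H\|\}$. The two lower bounds on $\|\nabla h\|$ above give item 3.

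Finally, fix $R$. A point with $\|x\|<2R$ has at most $4R^4$ entries of size above $1/R$. Any $D\ge4R^4/\varepsilon'$ gives item 4. ∎

**The instances.** A *chain of scale $\lambda$* is the function $(\lambda^2/\mu)h(\mu x/\lambda)$, with levels and $v$ rescaled accordingly. It is $7N^2\mu$-smooth and $2\mu$-weakly convex. Its gap at $w_0=0$ is at most $7n\lambda^2/\mu$, and its gradients are those of $h$ multiplied by $\lambda$.

Our objective is the sum, on separate coordinates, of a *masked* chain $f_1$ and a *noisy* chain $f_2$ with independent keys. Either may be absent. The noisy chain always has $N=1$.

Call a point *unfinished* if each chain $f_i$ that is present has level at most its parameter $K_i$. At such a point the oracle draws $\zeta\sim\mathrm{Bernoulli}(\pi)$ and returns

$$g=\nabla f+(\zeta/\pi-1)v_2,\qquad\tilde g=g-v_1.$$

Elsewhere it returns $g=\tilde g=\nabla f$. The weight compressor independently returns its input with probability $\delta$ and returns $0$ otherwise, as Assumption 4.4 allows.

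**Lemma A.3.** *Let $\varepsilon'=1/(8(T+1))$. Suppose $K_1\ge T/\tau$ and $K_2\ge4T\min\{\pi,\delta\}$, for the chains that are present. For every method, some choice of keys makes $w^{\rm out}$ unfinished with probability at least $1/2$.*

*Proof.* Let $J_t=\lfloor t/\tau\rfloor$. If $\pi\le\delta$, let $J'_t$ count the iterations before $t$ with $\zeta=1$. Otherwise let it count the iterations before $t$ in which the compressor's coin delivers the message. By Markov's inequality, $J'_T<K_2$ with probability at least $3/4$. Fix the seed of the method and coins for which this holds.

Consider an ideal run. In iteration $t$, its oracle computes the two levels from only the first $J_t$ and $J'_t$ keys. It then replies as at an unfinished point, using $h_j$ and $h_{j+1}$ as in item 3.

For the masked chain, the fast reply uses at most $J_t$ keys. The slow reply uses at most $J_t+1=J_{t+\tau}$ keys and arrives in iteration $t+\tau$. For the noisy chain, key $J'_t+1$ can enter a reply only if $\zeta=1$, and can reach the replica only through a delivered message. By induction, $\tilde w_t$ depends only on the first $J_t$ and $J'_t$ keys. The output depends only on the first $J_T$ and $J'_T+1$ keys.

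Each of these $T+1$ points is independent of its remaining keys. By item 4, the probability that any of them touches a remaining key is at most $2(T+1)\varepsilon'=1/4$. If none does, the real and ideal runs coincide, and the output is unfinished. Averaging over the keys completes the proof. ∎

### A.4 Proofs of Theorem 4.6 and Corollary 4.7

**Upper bound.** The point $w_0$ has $\|\nabla f(w_0)\|^2\le2LF$. For the other two entries, tune parts (d) and (b) of Theorem 4.5 and return a uniformly random $\tilde w_t$.

**Lower bound.** First let $\gamma>0$. Take $N=1$, $\mu=L/7$ and $\varepsilon=\gamma$. For a chain whose scale satisfies $\lambda_i^2\le LF/400$, set

$$K_i=\Big\lfloor\frac{LF}{98\lambda_i^2}\Big\rfloor-1\ge\frac{LF}{200\lambda_i^2}.$$

This chain is $L$-smooth and has gap at most $F/2$. We use $\lambda_1^2=\lambda^2$ and $\lambda_2^2=\theta\lambda^2$ with $\theta\le1$, taking $\theta=1$ when the masked chain is absent. Every unfinished point then has $\|\nabla f\|^2\ge\lambda^2/6$. Whenever Lemma A.3 applies, the error is at least $\lambda^2/12$.

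The oracle is unbiased, and its variance is at most $4\theta\lambda^2(1/\pi-1)$. Assumption 4.3 therefore holds with

$$\frac1\pi=1+\frac\rho{24\theta}+\frac{\sigma^2}{4\theta\lambda^2}.$$

The condition on $K_2$ holds if $\theta\lambda^2\le\frac{LF}{800T}\max\{1/\delta,1/\pi\}$. In particular, it holds if $\lambda^2\le cV(\theta)$ for a small absolute constant $c$. The condition on $K_1$ holds if $\lambda^2\le LF\tau/(200T)$.

For Assumption 4.4, item 3 of Lemma A.2 gives

$$\|v_1\|^2=(1-\gamma)\|v_1\|^2+\gamma\|v_1\|^2\le(1-\gamma)\|\nabla f_1\|^2+5\gamma\lambda^2.\tag{14}$$

We now use three instances.

- *The noisy chain alone.* Here $\tilde g=g$, so $\mathcal E\gtrsim\min\{LF,V(1)\}$.
- *The masked chain alone.* By (14), Assumption 4.4 holds if $5\gamma\lambda^2\le b^2$. Hence $\mathcal E\gtrsim\min\{LF,LF\tau/T,b^2/\gamma\}$.
- *Both chains, with $\gamma\le1/32$ and $\theta=32\gamma$.* At unfinished points, $(1-\gamma)\|\nabla f_2\|^2\ge31\gamma\lambda^2/6$, which covers the last term of (14). Hence $\mathcal E\gtrsim\min\{LF,LF\tau/T,V(\gamma)\}$. For $\gamma>1/32$, this bound follows from the first instance.

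The minimum in the theorem is at most the sum of these three minima. For $\gamma\le0$, the class contains the class of every $\gamma'>0$, and we let $\gamma'\downarrow0$. ∎

**Proof of the corollary.** For $\gamma\ge1/2$, the theorem reads

$$\mathcal E\asymp\min\big\{LF,\ V(1)+\min\{LF\tau/T,b^2\}\big\}.$$

If $\tau\le\tau_0$, then $\tau\le2/\delta$ or $(1-\delta_g)\tau\le2$. In the first case, $LF\tau/T\le2V(1)$. In the second, the inner minimum is at most $\sqrt{LF\tau b^2/T}\le\sqrt2\,V(1)$.

If $T\ge\tau>\tau_0$, choose $\sigma$ so that $b^2=LF\tau/T$. Then $\mathcal E\gtrsim b^2$. Since $\rho\le1/(1-\delta_g)$, we also have $V(1)\le b^2(\tau_0/\tau+\sqrt{\tau_0/\tau})$. ∎

### A.5 Proof of Theorem 4.8

Use a single chain with $\mu=\ell/7$ and $1\le N\le\sqrt{L/\ell}$. It is $L$-smooth and $\ell$-weakly convex.

Let $w$ be unfinished. If $\|w-\hat w\|\le\sqrt N\lambda/\mu$, item 2 of Lemma A.2 applies at $\hat w$. Otherwise $2\ell\|w-\hat w\|\ge14\sqrt N\lambda$. In both cases, $\|\nabla\phi(w)\|^2\ge N\lambda^2/6$.

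The noisy chain of Section A.4, with $\ell$ in place of $L$, thus gives a lower bound of order $\min\{\ell F,\sqrt{\ell F\sigma^2/T}\}$.

For the other term, use the masked chain with

$$K_1=\lceil T/\tau\rceil,\qquad\lambda^2=\min\Big\{\frac{\ell F}{49(K_1+N)},\frac{b^2}{4N^2}\Big\}.$$

Its gap is at most $F$, and $\|g-\tilde g\|\le b$. By Lemma A.3, the error is at least

$$\frac{N\lambda^2}{12}\gtrsim\min\Big\{\ell F,\frac{N\ell F\tau}T,\frac{b^2}N\Big\}.$$

Choose $N$ by projecting $\sqrt{b^2T/(\ell F\tau)}$ onto $[1,\sqrt{L/\ell}]$ and rounding down. The worse of the two instances gives the first claim.

A method that ignores the fast path behaves identically when $\tilde g=g$. The constraint involving $b$ can then be dropped, and we take $N=\lfloor\sqrt{L/\ell}\rfloor$. A method that ignores the slow path behaves identically when $\tau=T$, and we take $N=1$. ∎

### A.6 Proof of Proposition 4.9

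**Case $\eta\le F/(\Gamma T)$.** Use no noise and no compression. Let $s=\sqrt\Gamma/2$, $w_0=F/s$ and $f(w)=\int_0^{|w|}\min\{Lt,s\}\,dt$. The iterates travel at most $\eta Ts\le F/(4s)$, so they stay above $3F/(4s)\ge s/L$. Every squared gradient therefore equals $\Gamma/4$.

**Case $\eta>F/(\Gamma T)$.** Here $L\eta T\ge1$ and $L\eta b/\delta\ge\sqrt\Gamma$. On $\mathbb R^3$, with superscripts denoting coordinates, take $f(w)=\frac L2(w^{(1)})^2$ and $w_0=0$. Let

$$g_t=(L\tilde w_t^{(1)},0,\pm\sigma),\qquad r_t=(0,(-1)^tb,0),$$

with independent uniform signs. Then $\|r_t\|^2\le(1-\delta_g)\|g_t\|^2$.

Put $q=\sqrt{1-\delta}$, $\lambda_0=0$ and $\lambda_{t+1}=q(\lambda_t+\eta b/2)$. This sequence increases. We show by induction that the weight compressor can maintain

$$e_t=(\lambda_t,(-1)^t\lambda_t,0),\qquad0\le y_t^{(1)}\le\lambda_t.$$

Under this hypothesis, $\tilde w_t^{(1)}\le0$. The compressor's input $e_t-\eta d_t$ thus has first coordinate at least $\lambda_t$, and second coordinate of size at least $\lambda_t+\eta b$. Its squared norm is at least $2(\lambda_t+\eta b/2)^2$, so the prescribed residual $e_{t+1}$ is admissible. Moreover,

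$$y_{t+1}^{(1)}=(1-L\eta)y_t^{(1)}+L\eta\lambda_t\in[0,\lambda_{t+1}],$$

which closes the induction.

At $t_0=\lceil T/4\rceil$ we have $\lambda_{t_0}=\frac{q\eta b}{2(1-q)}(1-q^{t_0})\gtrsim\eta b/\delta$. For $t\ge t_0+T/4$, the last recursion gives $x_t^{(1)}=y_t^{(1)}\ge(1-e^{-1/4})\lambda_{t_0}$. At least $T/4$ indices $t<T$ lie in this range. Hence $\|\nabla f(x)\|_T^2\gtrsim(L\eta b/\delta)^2\ge\Gamma$. ∎
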